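\documentclass[a4paper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{conjecture}{Conjecture}
\newcommand{\re}{\mathbb R}
\newcommand{\co}{\mathbb C}
\newcommand{\Lie}{\mathcal L}
\newcommand{\F}{\mathcal F}
\newcommand{\id}{\mathrm{id}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\adj}{\operatorname{adj}}

\begin{document}
\title{\LARGE\bf The Degree Needed to Approximate\\
a Planar Stable Focus by a Polynomial Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jungers and Tabuada proposed to linearize a differential equation by
replacing it with a nearby polyflow, that is, a polynomial vector field
whose Lie derivatives span a finite-dimensional space. We determine the
cost of this replacement for analytic planar systems near a stable
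focus. We assume constant divergence, without which the system is not a
limit of polyflows.

To reproduce the Taylor expansion of a generic such system up to order
$m\geq4$, a polyflow must have degree at least $m^{m/2}$, and degree
$m^{m/2+O(\sqrt m)}$ always suffices. For almost every such system, the
best error of polyflows of degree at most $d$ on a small fixed complex
neighborhood is $\exp(-\Theta(\log d/\log\log d))$. On a real square we
prove the weaker lower bound $\exp(-9\log^2d/\log\log d)$ for large $d$.
By comparison, Taylor polynomials have error exponentially small in $d$.
\end{abstract}

\section{Introduction}

Some nonlinear differential equations become linear when finitely many
time derivatives of the state are added as new variables. They can be
solved in closed form and studied with linear systems theory, which
makes them attractive as models for other equations. Their polynomial
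instances are known as polynomial flows, or \emph{polyflows}.

Jungers and Tabuada \cite{JT} suggested that any equation
\begin{equation}\label{ode}
\dot x=f(x)
\end{equation}
is close to a polyflow of sufficiently high order, and they gave two
strategies for exploiting this idea. The first fits a linear relation to
the Lie derivatives of $f$. The second prescribes a degree and selects
an actual polyflow $g$ of that degree to stand in for $f$. Our goal is
to find how close $g$ can be to $f$ in the second strategy, whatever the
rule by which it is selected.

We answer this question for analytic systems in the plane, near a stable
focus. There, $f$ is locally a limit of polyflows exactly when its
divergence is constant, but the convergence is typically very slow.
For a generic $f$ with constant divergence, the best polyflow of degree
at most $d$ agrees with $f$ up to order
$$(2+o(1))\frac{\log d}{\log\log d}.$$
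Agreement up to order $10$ already requires a degree above
$3\cdot10^7$. The reason is that these polyflows are built by composing
shears. Under composition the numbers of free parameters add, whereas
the degrees multiply.

\subsection{Related work}

Planar polyflows were classified by Bass and Meisters \cite{BM}; see
also \cite{CZ,vdE}. Recent work, under the name of super-linearization,
gives sufficient conditions for being a polyflow \cite{BC} and studies
polynomial changes of variables \cite{HB}. Several limit sets can
obstruct exact linear immersions \cite{LOS}. These results concern exact
linearization and give no approximation rates. Approximate methods such
as \cite{Krener,WJ,BoC} do not require the approximant to be a
polynomial vector field on the original state space, so they do not
meet the obstruction studied here.

The closest work concerns maps. Volume-preserving maps can be
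approximated by products of shears, formally \cite{Anick} and
holomorphically \cite{And}, and there is a real symplectic counterpart
\cite{Tur}. Kick factorizations in accelerator physics \cite{Irwin}
reproduce a Taylor expansion of order $m$ by shears along fixed
directions. In the plane this takes $m+2$ directions and gives the
degree bound $m^{m+2}$. We halve this exponent asymptotically and show
that the new exponent is optimal. We know of no earlier sharp degree
bound for this problem, and of no earlier rate for approximation by
polyflows of prescribed degree.

Our lower bounds combine three classical ideas: the description of plane
automorphisms by the degrees of their factors \cite{FM}, Hilbert's count
of Taylor coefficients for superpositions \cite{Hil}, and Warren's count
of sign patterns \cite{War}.

\section{Lie derivatives and polyflows}

We write $g'$ for the Jacobian matrix of $g$, $\Lie_gp=p'g$ for the Lie
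derivative of $p$, and $\id$ for the identity map. The \emph{$m$-jet} of
a map is its Taylor polynomial of order $m$ at $0$. Vectors carry the
maximum norm $|\cdot|$, and we set
$$\|f\|_r=\sup_{x\in\co^2,\ |x|\leq r}|f(x)|,\qquad
|f|_r=\sup_{x\in[-r,r]^2}|f(x)|.$$
Thus $|f|_r\leq\|f\|_r$.

\begin{defi}[Polyflow]
A polynomial vector field $g$ on $\re^2$ is a \emph{polyflow} if
\begin{equation}\label{rel}
\Lie_g^N\id=\sum_{i=0}^{N-1}\Lambda_i\Lie_g^i\id
\end{equation}
for some $N$ and some $\Lambda_i\in\re^{2\times2}$. The least such $N$
is its \emph{order}. Its \emph{degree} is its degree as a polynomial.
\end{defi}

Let $V_g$ be the span of the components of all the $\Lie_g^i\id$. Then
$g$ is a polyflow if and only if $V_g$ has finite dimension, and
\begin{equation}\label{dimV}
N\leq\dim V_g\leq2N,
\end{equation}
where the first inequality follows from the Cayley--Hamilton theorem.
We begin with a classical obstruction \cite{BM,CZ}, in quantitative
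form.

\begin{prop}\label{p:div}
A polyflow $g$ has constant divergence. If $f$ is $C^1$ and $R_1,R_2$
are axis-parallel rectangles of equal area and total perimeter $p$, then
$$\sup_{R_1\cup R_2}|f-g|\geq
\frac1p\left|\int_{R_1}\dv f-\int_{R_2}\dv f\right|.$$
\end{prop}
\begin{proof}
By \eqref{rel}, the trajectory of $g$ from $x_0$ solves a linear
equation whose initial data are polynomial in $x_0$. The flow maps at
times $t$ and $-t$ are therefore mutually inverse polynomial maps, and
their Jacobian determinants do not depend on $x_0$. Differentiating at
$t=0$ shows that $\dv g$ is constant. Now apply the divergence theorem
to $f-g$.
\end{proof}

So only systems with constant divergence can be limits of polyflows.
Up to a linear change of variables, the Jacobian at a stable focus is
$$A=\begin{bmatrix}\alpha&-\beta\\ \beta&\alpha\end{bmatrix},
\qquad\alpha<0,\quad\beta\neq0.$$
We fix such a matrix and write $X_H=(\partial_2H,-\partial_1H)$.

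\begin{defi}[Admissible systems]\label{d:F}
The class $\F$ consists of the real analytic germs $f$ with constant
divergence, $f(0)=0$ and $f'(0)=A$. Equivalently,
$$f(x)=Ax+X_H(x),\qquad H=\sum_{a+b\geq3}h_{ab}x_1^ax_2^b,$$
with $H$ convergent near $0$. The \emph{random system} is the one whose
$h_{ab}$ are independent and uniform in $[-1,1]$. ``Almost every''
refers to this distribution.
\end{defi}

The $m$-jet of $f\in\F$ is described by the vector
$h_m(f)=(h_{ab})_{3\leq a+b\leq m+1}$, which has
$$Q=\frac{m^2+5m-6}{2}$$
entries. Each $h_{ab}$ is a Taylor coefficient of $f$ divided by a
nonzero integer. We fix one such formula for each entry and use it to
define $h_m(g)$ for every analytic vector field $g$.

\begin{thm}[Poincar\'e, see \cite{Arn}]\label{t:poin}
If $f$ is real analytic with $f(0)=0$ and $f'(0)=A$, there is a real
analytic germ $\Psi=\id+O(|x|^2)$ such that $\Psi'f=A\Psi$.
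\end{thm}

For $f\in\F$, the flows of $f$ and of $Ax$ both multiply areas by
$e^{2\alpha t}$. Hence $\det\Psi'$ is constant along trajectories of $f$.
Near $0$ these converge to $0$, so
\begin{equation}\label{poin}
\det\Psi'=1,\qquad f=\adj(\Psi')A\Psi,
\end{equation}
where $\adj$ denotes the adjugate matrix.

\section{Building polyflows from shears}

For $e=(e_1,e_2)\in\re^2$, let $e^\perp=(e_2,-e_1)$ and
$\langle e,x\rangle=e_1x_1+e_2x_2$.

\begin{defi}[Shear]
A \emph{shear} is a map $x\mapsto x+p(\langle e,x\rangle)e^\perp$, where
$e\neq0$ and $p$ is a real polynomial with $p(0)=p'(0)=0$.
\end{defi}

A shear has Jacobian determinant $1$, and replacing $p$ by $-p$ gives
its inverse. An \emph{automorphism} is a polynomial map with a
polynomial inverse.

\begin{thm}[Jung, van der Kulk \cite{Jung,vdK}]
Every automorphism of $\re^2$ is a product of affine maps and maps
$(x_1+p(x_2),x_2)$ with $p$ a real polynomial.
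\end{thm}

We use the following standard consequence; compare \cite{FM}.

\begin{cor}\label{c:jung}
An automorphism fixing $0$ can be written as $B\circ S$, where $B$ is
linear and $S=S_1\circ\dots\circ S_k$ is a product of $k\geq0$ shears of
degrees $d_i\geq2$, with
$$\deg S=\deg S^{-1}=d_1\cdots d_k.$$
If $k\geq1$, the top-degree part of each of $S$ and $S^{-1}$ is a
constant vector times a power of a real linear form.
\end{cor}
\begin{proof}
Insert translations so that each factor fixes $0$, and split off the
linear part of each factor. A linear conjugate of a shear is a shear, so
the linear maps can be moved to the left. Merge adjacent shears with
parallel directions and delete identity factors until consecutive
directions $e^{(i)}$ are nonparallel. Then
$\langle e^{(i)},e^{(i+1)\perp}\rangle\neq0$. By downward induction, the
top-degree part of $S_i\circ\dots\circ S_k$ is a nonzero multiple of
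$\langle e^{(k)},x\rangle^{d_i\cdots d_k}e^{(i)\perp}$. The same argument
applies to $S_k^{-1}\circ\dots\circ S_1^{-1}$.
\end{proof}

For a product of shears $S$ and $M\in\re^{2\times2}$, put
$$g_{S,M}=\adj(S')MS.$$
Since $S(0)=0$, the $m$-jet of $g_{S,M}$ depends only on $M$ and on the
$m$-jet of $S$. The representation in the next proposition also follows
from the classification in \cite{BM}. We prove it directly, together
with the estimates that we need.

\begin{prop}\label{p:struct}
Let $D$ denote the degree of $S$.
\begin{enumerate}
\item Every $g_{S,M}$ is a polyflow of degree at most $2D-1$ and order
at most $3D^2$.
\item Let $g$ be a polyflow with $g(0)=0$, such that the eigenvalues of
$M=g'(0)$ are neither real nor purely imaginary. Then $g=g_{S,M}$ for a
product of shears $S$. The degree of $g$ is $2D-1$, and its order is at
least $(D+1)/2$.
\end{enumerate}
\end{prop}
\begin{proof}
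For $g=g_{S,M}$ we have $\Lie_gS=MS$. The polynomials of degree at most
$D$ in the components of $S$ thus form an $\Lie_g$-invariant space. It
contains $x_1,x_2$, because $\deg S^{-1}=D$, and its dimension is
$(D+1)(D+2)/2\leq3D^2$. With \eqref{dimV}, this proves Item 1.

For Item 2, let $\lambda,\bar\lambda$ be the eigenvalues of $M$. Choose a
complex linear form $z\neq0$ with $z(Mx)=\lambda z(x)$, and let a bar
denote conjugation of coefficients. The Lie derivative along $Mx$ is
diagonal on the monomials $z^a\bar z^b$. Its eigenvalues
$a\lambda+b\bar\lambda$ are pairwise distinct, since $\lambda$ and
$\bar\lambda$ are independent over $\re$.

By the Leibniz rule, every polynomial lies in a finite-dimensional
$\Lie_g$-invariant space. So $\co[x_1,x_2]$ is the sum of the
generalized eigenspaces of $\Lie_g$. The lowest-degree part of a
generalized eigenvector is a generalized eigenvector for $Mx$ with the
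same eigenvalue. It is therefore a multiple of a monomial
$z^a\bar z^b$ determined by that eigenvalue. Each generalized eigenspace
is then a line, since otherwise we could cancel this lowest part.

Expanding $z$ in eigenvectors gives an eigenvector $w=z+O(|x|^2)$. The
products $w^a\bar w^b$ span all the eigenlines, so
$\co[x_1,x_2]=\co[w,\bar w]$. Writing $w=u+iv$, we obtain a real
automorphism $(u,v)$ that conjugates $g$ to a linear field. Factor it as
$B\circ S$ by Corollary~\ref{c:jung}. Then $S$ also conjugates $g$ to a
linear field, whose matrix is $M$ because $S'(0)=I$. Hence $g=g_{S,M}$.

The estimates are clear if $D=1$, so let $D\geq2$. By
Corollary~\ref{c:jung}, after multiplying $w$ by a complex constant we
have $\deg v<\deg u=D$. If $J$ is the constant Jacobian determinant of
$(u,v)$, then $\Lie_gw=\lambda w$ gives
\begin{multline*}
J(g_1\,dx_2-g_2\,dx_1)=\operatorname{Re}\lambda\,(u\,dv-v\,du)\\
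-\operatorname{Im}\lambda\,(u\,du+v\,dv).
\end{multline*}
The term $u\,du$ has degree $2D-1$ and the others have smaller degree.
Thus $\deg g=2D-1$.

Finally, as a polynomial in $w,\bar w$, one of $x_1,x_2$ has top-degree
part a nonzero multiple of $(cw+\bar c\bar w)^D$ with $c\neq0$. It
involves at least $D+1$ eigenvectors with distinct eigenvalues. Hence
$\dim V_g\geq D+1$, and \eqref{dimV} bounds the order.
\end{proof}

\section{Theoretical results}

We first measure accuracy by the order of contact at the equilibrium,
and then by the error on a fixed neighborhood. Throughout,
$$L(d)=\frac{\log d}{\log\log d}.$$

\subsection{Main result}

\begin{thm}\label{t:jet}
Let $m\geq4$.
\begin{enumerate}
\item There is a proper algebraic subset $Z_m\subset\re^Q$ such that, if
$f\in\F$ and $h_m(f)\notin Z_m$, every polyflow with the same $m$-jet as
$f$ has both degree and order at least $m^{m/2}$.
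\item Every $f\in\F$ has the same $m$-jet as some polyflow of degree at
most $m^{m/2+3\sqrt m+8}$.
\end{enumerate}
\end{thm}

Almost every $f$ avoids all the sets $Z_m$. For such an $f$, inverting
the two bounds shows that the best order of contact in degree at most
$d$ is $(2+o(1))L(d)$.

The lower bound is a parameter count: a shear contributes at most $m$
parameters to an $m$-jet, and about $m^2/2$ are needed. To attain this
count, almost no parameter may be wasted. Small shears along fixed
directions waste half of them, because low powers of many linear forms
are linearly dependent. We remove these dependencies by bending the
directions. Bending also costs degree, so we bend them in groups of
about $\sqrt m$. The two ingredients are as follows.

\begin{prop}\label{p:count}
Let $m\geq4$. There is a family of polynomial maps
$\Theta:\re^{2\times2}\times\re^t\to\re^Q$ of degree at most $4m$, with
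$t$ depending on $\Theta$, such that:
\begin{enumerate}
\item for each $t_0\geq0$, at most $4^{t_0}$ of the maps have
$t\leq t_0$;
\item for every $M$ and every product of shears $S$ of degree $D$, we
have $h_m(g_{S,M})=\Theta(M,\theta)$ for some $\theta$ and some map
$\Theta$ with $t\leq m\log D/\log m$.
\end{enumerate}
\end{prop}
\begin{proof}
Write $S$ as in Corollary~\ref{c:jung}, and scale each direction to the
form $(1,c_i)$ or $(c_i,1)$. Let $t_i=\min(d_i,m)$. The $m$-jet of $S_i$
depends polynomially on $t_i$ parameters, namely $c_i$ and the
coefficients of degrees $2,\dots,t_i$ of its polynomial. Each sequence
$(t_i)$, together with a choice of form for each direction, thus defines
a map $\Theta$ with $t=\sum t_i$. For $t\leq t_0$ there are at most
$2^{t_0}$ sequences and at most $2^{t_0}$ choices of forms for each.

Since $m\geq4$, we have $(\log j)/j\geq(\log m)/m$ for $2\leq j\leq m$.
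Hence $t_i\leq m\log d_i/\log m$, and summing over $i$ bounds $t$.

In a shear, a coefficient of degree $j\geq2$ in $x$ has degree at most
$j+2\leq4(j-1)$ in the parameters. The bound $4(j-1)$ is preserved by
composition of maps tangent to the identity. So the coefficients of the
$m$-jet of $\adj(S')MS$ have degree at most $4(m-1)+1$ in $(M,\theta)$.
\end{proof}

In the rest of this subsection the coordinates are called $x,y$, and
$\mathfrak m$ is the ideal that they generate.

\begin{prop}\label{p:web}
Let $m\geq4$, $G\geq2$, $q\geq1$ and $\ell=qG$, with $m\leq2\ell-G$.
There are real polynomials
$$u_i=y+c_ix+\chi_i(x),\qquad1\leq i\leq\ell,$$
and linear forms $u_{\ell+1},u_{\ell+2},u_{\ell+3}$ with the following
properties. The $\chi_i$ vanish to second order, have degree at most
$m$, and at most $q$ of them are distinct. The powers $u_i^j$ with
$i\leq\ell+3$ and $3\leq j\leq m+1$ span
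$\mathfrak m^3/\mathfrak m^{m+2}$.
\end{prop}
\begin{proof}
Let $T$ be monic of degree $G$ with $G$ simple real roots. The preimages
under $T$ of $q$ distinct small real numbers are $\ell$ distinct real
numbers $c_1,\dots,c_\ell$. Put $n=m-2$ and, for a large number $B$,
$$\chi_i(x)=\sum_{\nu\geq0,\ \ell+\nu G\leq n}
B^{\nu+1}T(c_i)^{q-1-\nu}x^{\ell+\nu G}.$$
As $n<2\ell$, only indices $\nu\leq q-1$ occur. The polynomial $\chi_i$
depends only on $T(c_i)$, so at most $q$ of them are distinct.

\emph{Step 1: for large $B$, the powers $u_i^j$ with $i\leq\ell$ and
$0\leq j\leq n$ span $\re[x,y]/\mathfrak m^{n+1}$.}
Write a linear functional on this space as
$$F\mapsto\sum_{k+l\leq n}a_{kl}\,l!\,[x^ky^l]F,$$
where brackets extract a coefficient. Set
$a_k(\eta)=\sum_la_{kl}\eta^l$, so that $\deg a_k\leq n-k$, and let
$a_k=0$ for $k>n$. Applying the functional to $e^{\eta u_i}$ shows that
it annihilates all the powers if and only if
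\begin{equation}\label{dual}
\sum_{k\leq n}a_k(\eta)H_{ik}(\eta)=0\qquad(1\leq i\leq\ell),
\end{equation}
where $H_{ik}=[x^k]e^{\eta(c_ix+\chi_i)}$. We must show that
\eqref{dual} forces all the $a_k$ to vanish.

Since $\chi_i^2=O(x^{2\ell})$, we have
$H_{ik}=[x^k]e^{\eta c_ix}(1+\eta\chi_i)$ for $k\leq n$. If $k<\ell$,
this is $(c_i\eta)^k/k!$. If $k=\ell+\nu G+s$ with $0\leq s<G$, then
$$\lim_{B\to\infty}B^{-\nu-1}H_{ik}
=\eta^{s+1}T(c_i)^{q-1-\nu}c_i^s/s!.$$
Injectivity of a finite linear system is an open condition, and it is
unaffected by rescaling the unknowns. It is therefore enough to treat
the limiting system. That system says that
\begin{equation}\label{limit}
\sum_{k<\ell}a_k\frac{\eta^kc^k}{k!}
+\sum_{\ell\leq k\leq n}a_k\frac{\eta^{s+1}T(c)^{q-1-\nu}c^s}{s!}
\end{equation}
vanishes at $c=c_1,\dots,c_\ell$. Its degree in $c$ is less than $\ell$,
so it vanishes identically.

The terms of the second sum have pairwise distinct degrees
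$\sigma=(q-1-\nu)G+s$ in $c$. Suppose that one of them is nonzero, and
take the one with the largest $\sigma$. The coefficient of $c^\sigma$ in
\eqref{limit} gives
$$a_\sigma\eta^\sigma/\sigma!+a_k\eta^{s+1}/s!=0.$$
So $\eta^\sigma$ divides $a_k\eta^{s+1}$, and
$$\ell-G-\nu G-1=\sigma-s-1\leq\deg a_k\leq n-\ell-\nu G.$$
This gives $m\geq2\ell-G+1$, a contradiction. Hence the second sum has
no nonzero term, and then neither does the first.

\emph{Step 2: removing the powers $j\leq2$.}
Let $F\in\mathfrak m^3$. By Step 1 there are polynomials $p_i$, with
terms of degrees $3,\dots,m+1$ only, such that
$$\partial_y^3F\equiv\sum_{i\leq\ell}p_i'''(u_i)
\pmod{\mathfrak m^{m-1}}.$$
Since $\partial_yu_i=1$, the difference $F-\sum p_i(u_i)$ is, modulo
$\mathfrak m^{m+2}$, a combination of
\begin{equation}\label{three}
x^j,\quad x^{j-1}y,\quad x^{j-2}y^2\qquad(3\leq j\leq m+1).
\end{equation}
Take $x$ and $x\pm\epsilon y$ as the three linear forms. By finite
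differences, the span of their $j$th powers has a basis that tends to
the three monomials \eqref{three} as $\epsilon\to0$. Spanning is an open
condition, so any small $\epsilon\neq0$ will do.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:jet}]
\emph{Item 1.} Let $Z_m$ be the Zariski closure of the union of the
images of the maps $\Theta(A,\cdot)$ with $t<Q$. There are finitely many
of them, so $Z_m$ has dimension less than $Q$. A polyflow with the same
$m$-jet as $f$ is of the form $g_{S,A}$, by Proposition~\ref{p:struct}.
If $h_m(f)\notin Z_m$, Proposition~\ref{p:count} gives
$Q\leq m\log D/\log m$, that is,
\begin{equation}\label{Dlow}
D\geq m^{Q/m}\geq m^{m/2+1}.
\end{equation}
The degree is $2D-1$ and the order is at least $(D+1)/2$. Both are at
least $m^{m/2}$.

\emph{Item 2.} Apply Proposition~\ref{p:web} with
$G=\lceil\sqrt m\rceil$ and $q=\lceil(m+G)/(2G)\rceil$. Then
$$q\leq\tfrac12\sqrt m+\tfrac32,\qquad
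\ell\leq\tfrac m2+\tfrac32\sqrt m+\tfrac32.$$
Number the $u_i$ so that equal $\chi_i$ are consecutive. Given
polynomials $p_i$ with terms of degrees $3,\dots,m+1$, let $W_i$ be the
time-one map of $X_{p_i(u_i)}$, and let
$W=W_1\circ\dots\circ W_{\ell+3}$.

For $i>\ell$, the map $W_i$ is a shear of degree at most $m$. For
$i\leq\ell$, it equals $U_i^{-1}\circ\tilde W_i\circ U_i$, where
$U_i=(x,y+\chi_i(x))$ and $\tilde W_i$ is the time-one map of
$X_{p_i(y+c_ix)}$. Both are shears of degree at most $m$. Within each
group of equal $\chi_i$ the inner conjugating maps cancel. So $W$ is a
product of shears with
\begin{equation}\label{Dup}
\deg W\leq m^{\ell+3+2q}\leq m^{m/2+5\sqrt m/2+15/2}.
\end{equation}

Let $\mathcal G$ be the Lie group of $m$-jets $\Phi$ that fix $0$, are
tangent to the identity, and satisfy
$\det\Phi'\equiv1\pmod{\mathfrak m^m}$. Its tangent vectors at $\id$ are
divergence-free, so they have the form $X_H$ with
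$H\in\mathfrak m^3/\mathfrak m^{m+2}$. The map sending $(p_i)$ to the
$m$-jet of $W$ takes values in $\mathcal G$. Its differential at $0$
sends $(p_i)$ to the $m$-jet of $X_{\sum p_i(u_i)}$, and is onto by
Proposition~\ref{p:web}. Its image therefore contains a neighborhood of
$\id$ in $\mathcal G$.

Let $\Psi$ be as in \eqref{poin}. The $m$-jet of $s^{-1}\Psi(s\,\cdot)$
lies in $\mathcal G$ and tends to $\id$ as $s\to0$. For small $s>0$ it
is thus the $m$-jet of some $W$. Then $S=sW(\cdot/s)$ is a product of
shears, of the same degree as $W$, with the same $m$-jet as $\Psi$. By
\eqref{poin}, the polyflow $g_{S,A}$ has the same $m$-jet as $f$. Its
degree is less than $2\deg W$, and the claim follows from \eqref{Dup}
and $2\leq\sqrt m$.
\end{proof}

\subsection{Approximation on a fixed neighborhood}

A good uniform approximation need not match any Taylor coefficient
exactly. Conversely, the construction above does not control the size of
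the coefficients. The next theorem addresses both points.

\begin{thm}\label{t:rate}\mbox{}
\begin{enumerate}
\item For every $f\in\F$ there are $r,c>0$ such that, for all large $d$,
some polyflow $g$ with degree and order at most $d$ satisfies
$$\|g-f\|_r\leq e^{-cL(d)}.$$
\item For almost every $f\in\F$, every $r\in(0,1/2]$ and all large $d$,
every polyflow $g$ whose degree \emph{or} order is at most $d$ satisfies
$$\|g-f\|_r\geq(r/8)^{9L(d)}.$$
\item For the same $f$ and $r$ and all large $d$, every polyflow $g$ of
degree at most $d$ satisfies
$$|g-f|_r\geq d^{-9L(d)}.$$
\end{enumerate}
\end{thm}

For Item 1 we repeatedly double the order of contact, using a
well-conditioned decomposition into shears. It is a complex variant of
the ridge decomposition on the disc \cite{LS}. Let $z=x_1+ix_2$ and
$w=x_1-ix_2$, and use on $\co^2$ the norm
$$[x]=\max_{\theta\in\re}|x_1\cos\theta+x_2\sin\theta|
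=\tfrac12(|z|+|w|).$$
It satisfies $|x|\leq[x]\leq2|x|$. Let $\mathcal B_\rho$ be its closed
ball of radius $\rho$, and let
$[Y]_\rho=\sup_{\mathcal B_\rho}[Y(x)]$.

\begin{prop}\label{p:ridge}
Let $Y$ be a real divergence-free polynomial field, homogeneous of
degree $j-1\geq2$. Let $K>2j$ be an integer and
$e^{(s)}=(\cos\frac{2\pi s}K,\sin\frac{2\pi s}K)$. Then
$$Y=\sum_{s=1}^Kb_s\langle e^{(s)},x\rangle^{j-1}e^{(s)\perp}$$
with real $b_s$ such that $\sum_s|b_s|\leq2(j+1)^2[Y]_1$.
\end{prop}
\begin{proof}
Put $F=x_2Y_1-x_1Y_2=\sum_kF_kz^kw^{j-k}$. By Euler's identity
$Y=X_F/j$, and $|F|\leq2[Y]_1$ on $\mathcal B_1$. Apply Cauchy's
estimate on $|z|=2k/j$, $|w|=2-2k/j$. Since
$\binom jk(k/j)^k(1-k/j)^{j-k}\geq1/(j+1)$, it gives
$$2^j|F_k|\big/\tbinom jk\leq2(j+1)[Y]_1.$$
With $\omega=e^{2\pi i/K}$ we have
$\langle e^{(s)},x\rangle=(\omega^{-s}z+\omega^sw)/2$, so
$$\frac1K\sum_s\omega^{s(2k-j)}\langle e^{(s)},x\rangle^j
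=2^{-j}\tbinom jkz^kw^{j-k}.$$
Summing over $k$ yields $F=\sum b_s\langle e^{(s)},x\rangle^j$ with the
stated bound. Since $F$ is real, we may replace the $b_s$ by their real
parts. The formula $Y=X_F/j$ finishes the proof.
\end{proof}

For the lower bounds we need the following count.

\begin{thm}[Warren \cite{War}; see \cite{GJ} for this form]\label{t:war}
The signs of $s\geq P$ real polynomials of degree at most $\Delta\geq1$
in $P$ variables take at most $(8e\Delta s/P)^P$ values in
$\{-,0,+\}^s$.
\end{thm}

\begin{proof}[Proof of Theorem \ref{t:rate}]
\emph{Item 1.} For $i\geq0$ set
$$n_i=2^i,\quad\kappa_i=32n_i^3,\quad\rho_i=1+\tfrac1{i+1},\quad
\gamma_i=\rho_i-\rho_{i+1},$$
and $a_i=(1+\kappa_i)(1-\gamma_i/4)^{2n_i}$. We have $a_i\to0$, while
$\kappa_i/\gamma_i$ grows only exponentially. So there is $\eta>0$ such
that the numbers $\epsilon_i=\eta a_0\cdots a_{i-1}$ satisfy
\begin{equation}\label{small}
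\kappa_i\epsilon_i\leq\gamma_i/4\qquad(i\geq0).
\end{equation}
Dilations preserve polyflows, with their degree and order. We may thus
assume that the map $\Psi$ of \eqref{poin} is holomorphic near
$\mathcal B_2$ and that $[\Psi-\id]_2\leq\eta$.

Starting from $\Psi_0=\Psi$, we construct maps $\Psi_i=\id+E_i$ with
real coefficients, holomorphic near $\mathcal B_{\rho_i}$, such that
$$\det\Psi_i'=1,\qquad E_i=O(|x|^{n_i+1}),\qquad
[E_i]_{\rho_i}\leq\epsilon_i.$$
Given $\Psi_i$, we have $\dv E_i=-\det E_i'=O(|x|^{2n_i})$. So the
homogeneous parts of $E_i$ of degrees $n_i+1,\dots,2n_i$ are
divergence-free. By Cauchy's estimate, each is bounded by $\epsilon_i$
on $\mathcal B_{\rho_i}$. Apply Proposition~\ref{p:ridge} to each part
with $K=4n_i+3$, and collect the terms by direction. The sum of these
parts becomes $Y_1+\dots+Y_K$, where each $\id+Y_s$ is a shear of degree
at most $2n_i$ and
$$\sum_s[Y_s]_{\rho_i}\leq2n_i(2n_i+2)^2\epsilon_i
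\leq\kappa_i\epsilon_i.$$

Let $W_i$ be the product of these shears. Since $Y_s=O(|x|^{n_i+1})$,
it has the same $2n_i$-jet as $\Psi_i$. By \eqref{small}, both $W_i$ and
$W_i^{-1}$ move points of $\mathcal B_{\rho_i-\gamma_i/2}$ by at most
$\kappa_i\epsilon_i$, and all intermediate points stay in
$\mathcal B_{\rho_i}$. Put $\Psi_{i+1}=\Psi_i\circ W_i^{-1}$. Then
$E_{i+1}=O(|x|^{2n_i+1})$, and $E_{i+1}$ is bounded by
$(1+\kappa_i)\epsilon_i$ on $\mathcal B_{\rho_i-\gamma_i/2}$. The Schwarz
lemma gives $[E_{i+1}]_{\rho_{i+1}}\leq a_i\epsilon_i$, which completes
the induction.

Let $S_i=W_{i-1}\circ\dots\circ W_0$. Since $\sum\gamma_j=1$, it maps
$\mathcal B_{1/4}$ into $\mathcal B_{1/2}$. We have
$\Psi=\Psi_i\circ S_i$ on $\mathcal B_{1/4}$, so the Schwarz lemma gives
$$[\Psi-S_i]_{1/4}\leq[E_i]_{1/2}\leq2^{-n_i}.$$
By \eqref{poin} and Cauchy's estimates,
$\|g_{S_i,A}-f\|_{1/16}=O(2^{-n_i})$. Moreover,
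$$\deg S_i\leq\prod_{j<i}(2n_j)^{4n_j+3}\leq n_i^{7n_i}.$$
Take the largest $i$ with $3n_i^{14n_i}\leq d$. By
Proposition~\ref{p:struct}, the degree and order of $g_{S_i,A}$ are at
most $d$. For large $d$, the number $n_i$ is at least a positive
constant times $L(d)$, and Item 1 follows.

\emph{Item 2.} Let $\Omega_m\subset\re^Q$ be the union of the images of
the maps $\Theta$ with $4+t\leq m^2/4$, and let $\delta=2^{-m}$. We first
show that, almost surely,
\begin{equation}\label{far}
\operatorname{dist}(h_m(f),\Omega_m)>\delta\quad\text{for all large }m,
\end{equation}
where the distance is taken in the maximum norm.

Divide $[-2,2)^Q$ into half-open cubes of side $\delta$. The cube that
contains a value of $\Theta$ is determined by the signs of the
differences between its coordinates and the grid values. There are
$Q(4/\delta+1)\leq5m^22^m$ such differences, each of degree at most $4m$.
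By Theorem~\ref{t:war} and Proposition~\ref{p:count}, the set $\Omega_m$
meets at most $(2000m^32^m)^{m^2/4}$ cubes. The probability that
$h_m(f)$ lies within $\delta$ of a given cube is at most
$(3\delta/2)^Q$, and $Q\geq m^2/2$. So the inequality in \eqref{far}
fails at $m$ with probability at most
$$\left(4500\,m^32^{-m}\right)^{m^2/4}.$$
These bounds are summable, and the Borel--Cantelli lemma gives
\eqref{far}.

Fix $f$ satisfying \eqref{far}. We claim that for all large $m$, all
$\rho\in(0,1/2]$, and all polyflows $g$ of degree or order at most
$m^{m/8}$,
\begin{equation}\label{key}
\|g-f\|_\rho>(\rho/8)^m.
\end{equation}
Suppose instead that $\|g-f\|_\rho\leq\epsilon=(\rho/8)^m$. The implied
constants below depend only on $A$, because $|h_{ab}|\leq1$. Note that
$\epsilon/\rho\leq8^{-m}$.

On the real square $|x|\leq2|A^{-1}|\epsilon$, where $|A^{-1}|$ is the
operator norm, Cauchy's estimates give $g'=A+O(\epsilon/\rho)$. Also
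$|g(0)|\leq\epsilon$. For large $m$, the map $x\mapsto x-A^{-1}g(x)$ is
therefore a contraction of this square into itself. Hence $g$ has a zero
$x^*=O(\epsilon)$, and the eigenvalues of $g'(x^*)$ are neither real nor
purely imaginary.

The field $\tilde g=g(x^*+\cdot)$ is a polyflow of the same degree as
$g$. Translating back, $V_{\tilde g}$ is contained in $V_g+\re$ and
consists of functions vanishing at $x^*$, so
$\dim V_{\tilde g}\leq\dim V_g$. By \eqref{dimV}, the order of
$\tilde g$ is at most twice that of $g$. Proposition~\ref{p:struct} then
gives $\tilde g=g_{S,M}$ with $D\leq4m^{m/8}$. For large $m$ we have
$4+m\log D/\log m\leq m^2/4$, and so $h_m(\tilde g)\in\Omega_m$.

On the other hand, $\|\tilde g-f\|_{\rho/2}=O(\epsilon)$. Cauchy's
estimates give
$$|h_m(\tilde g)-h_m(f)|=O\big(\epsilon(2/\rho)^m\big)=O(4^{-m}).$$
This contradicts \eqref{far} and proves \eqref{key}.

Given $d$, let $m$ be least with $m^{m/8}\geq d$, so that
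$m=(8+o(1))L(d)$. Item 2 follows from \eqref{key} with $\rho=r$.

\emph{Item 3.} By Bernstein's growth inequality, a polynomial of degree
at most $d$ that is bounded by $1$ on $[-1,1]$ is bounded at
$\zeta\in\co$ by $(|\zeta|+\sqrt{1+|\zeta|^2})^d\leq e^{d|\zeta|}$.
Applying this in each variable gives $\|p\|_{r/d}\leq e^2|p|_r$ for
every polynomial field $p$ of degree at most $d$.

Let $f_d$ be the $d$-jet of $f$. Then
$\tau_d=\|f-f_d\|_r=O((3/4)^d)$. Taking $p=g-f_d$ and using \eqref{key}
with $\rho=r/d$ and the same $m$ as above, we obtain
$$\left(\frac r{8d}\right)^m<\|g-f\|_{r/d}
\leq e^2|g-f|_r+(e^2+1)\tau_d.$$
The left side is $d^{-(8+o(1))L(d)}$, and $\tau_d$ is negligible in
comparison. This proves Item 3.
\end{proof}

\subsection{Discussion}

The cost found above comes from requiring a \emph{polynomial} vector
field on the original state space. To see this, let $\Phi$ be the
$m$-jet of $\Psi^{-1}$, and push the linear field $Ax$ forward by $\Phi$.
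The result is an analytic field near $0$ with the same $m$-jet as $f$.
The argument for Item 1 of Proposition~\ref{p:struct} shows that it
satisfies \eqref{rel} with $N\leq(m+1)(m+2)/2$. For generic $f\in\F$, a
polynomial field with the same two properties needs $N\geq m^{m/2}$.

Our bounds therefore limit the second strategy of \cite{JT}. They do not
apply to the first strategy, or to the convergence conjecture stated
there, since the linear models in those need not come from a polynomial
vector field.

Items 1 and 2 of Theorem~\ref{t:rate} match up to the constant in the
exponent. On real squares our bounds do not match: the exponents in
Items 1 and 3 differ by a factor of order $\log d$. Rapidly oscillating
shears, which are large off the real plane, might help there. We expect
the gain to be limited.

\begin{conjecture}
For almost every $f\in\F$ and every $r\in(0,1/2]$ there is $C$ such
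that, for all large $d$, every polyflow $g$ of degree at most $d$
satisfies $|g-f|_r\geq d^{-C}$.
\end{conjecture}

\section{Numerical examples}

The numbers in this section are evaluations of the bounds proved above.

\subsection{Polynomial systems with constant divergence}

Let $f\in\F$ be a polynomial field of degree $m$ with
$h_m(f)\notin Z_m$. By \eqref{Dlow} and Proposition~\ref{p:struct}, a
polyflow obtained by adding terms of higher degree to $f$ obeys the
following bounds.
\begin{center}
\begin{tabular}{c|c|c|c}
$m$&$Q$&degree at least&order at least\\ \hline
4&15&363&92\\
6&30&15551&3889\\
8&49&$6.7\cdot10^5$&$1.6\cdot10^5$\\
10&72&$3.1\cdot10^7$&$7.9\cdot10^6$
\end{tabular}
\end{center}

\subsection{A system with nonconstant divergence}

The Lotka--Volterra system studied in \cite{JT} has divergence
$x_1-\frac43x_2$ and is approximated there on
$[-1,\frac32]\times[-\frac12,1]$. Apply Proposition~\ref{p:div} to the
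left and right halves of this rectangle. The two integrals differ by
$75/32$, and the total perimeter is $11$. So every polyflow, of any
degree and order, differs from this vector field by at least
$75/352>0.21$ somewhere on the rectangle.

\section{Conclusion}

Near a stable focus, an analytic planar system is a limit of polyflows
exactly when its divergence is constant. For generic systems of this
kind, contact of order $m$ costs degree $m^{(1/2+o(1))m}$. For almost
all of them, the error on a fixed complex neighborhood decays more
slowly than any power of the degree or of the order.

Two questions are left open here. One is the exact rate on real squares.
The other is what happens in dimension three and higher, where the
factorization with multiplicative degrees behind our lower bounds is no
longer available.

\end{document}
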